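# OPTIMAL LINEAR TEMPORAL LOGIC ENCODINGS OF HARD ATTENTION TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leftmost hard attention transformer (HAT) without masking or positional encoding can be encoded exactly in Linear Temporal Logic (LTL) with past, but the known encodings are very long. In this work, we determine how long they need to be. For a fixed number $L$ of layers and an alphabet of $k$ symbols, we reduce the worst-case length from order $k^{2^{L+1}-1}$ to $k^{2^L+o(1)}$, and we prove that this exponent is optimal. For all $k$ and $L$ simultaneously, we show that the optimal length is $\binom{k+\min(2^L,k^2)}{k}^{\Theta(1)}$. The lower bounds hold even when subformulas may be shared. We also shorten the known sufficient reasons, give shared encodings of polynomial size for ReLU models with rational weights, and show that HATs reach their full expressive power at $\Theta(\log k)$ layers.

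## 1 INTRODUCTION

An exact translation of a transformer into LTL lets one study the model with the tools of temporal logic, provided that the formula is small enough. Yang et al. (2024) showed that masked hard attention transformers capture LTL, and Jerad et al. (2025) identified the fragment captured by future-masked leftmost attention. Both translations are doubly exponential. For rational weights and ReLU, Bergsträßer et al. (2025) gave a translation that is singly exponential in the description of the model. They also proved an exponential lower bound, whose construction uses masking. Forasassi et al. (2026) distil short formulas from trained models, without guaranteeing equivalence.

The closest work to ours is Anonymous (2026). It considers leftmost HATs with real weights, an arbitrary continuous activation, and neither masking nor positional encoding. Its main theorem gives an equivalent formula of LTL with past, the *global encoding*. With $k$ symbols and a fixed number $L$ of layers, this formula has worst-case length of order $k^{2^{L+1}-1}$. The reported lengths reach $10^{11}$ for $k=6$ and $L=3$. That work does not determine how much of this growth is unavoidable.

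We answer this question. Let $\lambda(k,L)$ be the least number such that every HAT with $k$ symbols and $L$ layers has an equivalent formula of at most that length. We give a new encoding (Theorem 3.1) and a matching lower bound (Theorem 4.1). Together they show that

$$\lambda(k,L)=B(k,L)^{\Theta(1)},\qquad\text{where}\quad B(k,L)=\binom{k+\min(2^L,k^2)}{k}.$$

Moreover, the exponent tends to $1$ when $2^L=o(k)$. In particular:

| Number of layers | Optimal length $\lambda(k,L)$ |
|---|---|
| $L$ fixed | $k^{2^L+o(1)}$ |
| $2^L=o(k)$ | $(k/2^L)^{(1+o(1))2^L}$ |
| $k\le 2^L\le k^2$ | $(2^{L+1}/k)^{\Theta(k)}$ |
| $2^L\ge k^2$ | $k^{\Theta(k)}$ |

For three layers, the length thus drops from order $k^{15}$ to $k^{8+o(1)}$, and no encoding achieves a smaller exponent.

Our construction also shortens the *sufficient reasons* of Anonymous (2026), from order $k^{2^L-1}$ to $k^{2^{L-1}+o(1)}$, without changing their meaning (Theorem 3.2). For ReLU, we obtain further bounds in terms of the dimension and the weights (Theorem 3.3). On the present class of models, these improve the exponential translation of Bergsträßer et al. (2025) to a polynomial one when subformulas are shared. Finally, we characterise the languages of HATs and the depth needed to obtain all of them (Theorem 4.2).

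## 2 PRELIMINARIES

We fix an alphabet $\Sigma$ with $k\ge2$ symbols. Words are finite and non-empty. The *reduct* of a word keeps only the first occurrence of each symbol. Among several symbols occurring in a word, the *first* is the one that comes first in the reduct. We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. Throughout, $L\ge1$ is the number of layers and $m=2^L$.

### 2.1 HARD ATTENTION TRANSFORMERS

We use the model of Anonymous (2026). A HAT $T$ with dimensions $d,d'$ consists of:

- a real $k\times d$ encoding matrix with distinct rows, one for each symbol;
- for each $\ell\in[L]$, real $d\times d'$ matrices $\mathbf Q^\ell,\mathbf K^\ell,\mathbf V^\ell$ and a real $d'\times d$ matrix $\mathbf O^\ell$;
- a continuous activation $\sigma:\mathbb R\to\mathbb R$, applied coordinatewise, and a threshold $\theta$.

On input $w$, the *feature vector* $\mathbf X_0[i]$ is the row for the symbol $w_i$. In layer $\ell$, position $i$ *attends* to the leftmost position $j$ that maximises the score $\mathbf X_{\ell-1}[i]\mathbf Q^\ell(\mathbf X_{\ell-1}[j]\mathbf K^\ell)^T$. Its feature vector becomes

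$$\mathbf X_\ell[i]=\mathbf X_{\ell-1}[i]+\sigma(\mathbf X_{\ell-1}[j]\,\mathbf W^\ell),\qquad \mathbf W^\ell=\mathbf V^\ell\mathbf O^\ell. \tag{1}$$

The word is *accepted* if every coordinate of $\mathbf X_L[1]$ exceeds $\theta$. A *ReLU HAT* has $\sigma(z)=\max(0,z)$.

### 2.2 LINEAR TEMPORAL LOGIC

Formulas of LTL with past (LTL$^-$) are built from the symbols of $\Sigma$ and $\top$ using $\neg,\wedge,\vee,\mathsf U,\mathsf S,\mathsf Y$. A symbol holds at the positions that carry it, and the Boolean connectives have their usual meaning. At position $i$:

- $\phi\,\mathsf U\,\psi$ holds if $\psi$ holds at some $j\ge i$ and $\phi$ holds at $i,\dots,j-1$;
- $\phi\,\mathsf S\,\psi$ holds if $\psi$ holds at some $j\le i$ and $\phi$ holds at $j+1,\dots,i$;
- $\mathsf Y\phi$ holds if $i>1$ and $\phi$ holds at $i-1$.

A word *satisfies* a formula if the formula holds at position 1. A formula is *equivalent* to $T$ if it is satisfied by exactly the words that $T$ accepts.

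The *length* $|\phi|$ counts all occurrences of symbols, $\top$ and operators. The *size* of $\phi$ is its number of distinct subformulas, so it is at most the length. We use the abbreviations

$$\Diamond^\star\phi=\top\,\mathsf S\,(\phi\wedge\neg\mathsf Y\top),\qquad \mathsf E\phi=\Diamond^\star(\top\,\mathsf U\,\phi).$$

At any position, they say that $\phi$ holds at position 1 and that $\phi$ holds somewhere, respectively. Their lengths are $|\phi|+6$ and $|\phi|+8$.

## 3 HAT ENCODING INTO LTL$^-$

The feature vector of a position is determined by its *history*, a nested record of what it has attended to. There are $k^{2^\ell}$ conceivable histories in layer $\ell$. The encoding of Anonymous (2026) has one rule for each of them, and this rule may mention every history of the preceding layer. Unfolding one final history therefore gives worst-case length of order $\prod_{\ell<L}k^{2^\ell}=k^{m-1}$, and up to $k^m$ final histories are unfolded.

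We make two savings. First, all ties are broken by the same order, which sharply limits the histories that can occur. Second, we locate the attended position by one formula, which we reuse across all possible outcomes of the attention step. Nested temporal operators make the length of this formula almost linear in the number of competing symbols.

### 3.1 COUNTING REACHABLE HISTORIES

We begin by abstracting from the weights. Histories are the auxiliary symbols of Anonymous (2026), and similar normal forms appear in Hao et al. (2022) and Jerad et al. (2025).

**Definition 1.** *Let $\Sigma_0=\Sigma$ and $\Sigma_\ell=\Sigma_{\ell-1}\times\Sigma_{\ell-1}$. A* scheme *with $L$ layers consists of functions $\alpha_\ell:\Sigma_{\ell-1}\times\Sigma_{\ell-1}\to\mathbb R$ for $\ell\in[L]$ and a set $F\subseteq\Sigma_L$. On input $w$, let $h_0(i)=w_i$ and $h_\ell(i)=(h_{\ell-1}(i),h_{\ell-1}(j))$, where $j$ is the leftmost position maximising $\alpha_\ell(h_{\ell-1}(i),h_{\ell-1}(j))$. The scheme accepts $w$ if $h_L(1)\in F$.*

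The next lemma is essentially Lemma 2 and Proposition 2 of Anonymous (2026).

**Lemma 1.** *Every HAT accepts the same words as some scheme with the same number of layers. In a scheme, positions with equal symbols have equal histories, and acceptance depends only on the reduct.*

*Proof.* Let $\mathbf v_a$ be the encoding of $a\in\Sigma$. For $(x,y)\in\Sigma_\ell$, put $\mathbf v_{(x,y)}=\mathbf v_x+\sigma(\mathbf v_y\mathbf W^\ell)$ and $\alpha_\ell(x,y)=\mathbf v_x\mathbf Q^\ell(\mathbf v_y\mathbf K^\ell)^T$. Induction using Equation 1 gives $\mathbf X_\ell[i]=\mathbf v_{h_\ell(i)}$. Let $F$ consist of the histories whose vector exceeds $\theta$ in every coordinate.

For the remaining claims, suppose that $h_{\ell-1}(i)$ is determined by $w_i$ and the reduct. Then so is the set of symbols with maximal score. Position $i$ attends to the first occurrence of the first of these symbols, so $h_\ell(i)$ is determined as well. □

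For a symbol $a$ occurring in the input, we may therefore write $h_\ell(a)$ for its history and $\pi_\ell(a)$ for the symbol it attends to in layer $\ell$. Let $\mathcal H_\ell(a)$ be the set of values of $h_\ell(a)$ over all words containing $a$. We call the elements of $\mathcal H_\ell=\bigcup_a\mathcal H_\ell(a)$ *reachable*.

To count them, we use a known fact: a vertex of a Minkowski sum of simplices determines its summands. See Benedetti et al. (2019) for these polytopes. We give a direct proof of the form we need.

**Lemma 2.** *Let $G_1,\dots,G_q\subseteq\Sigma$ be non-empty and let $D$ be a multiset. At most one tuple whose multiset of entries is $D$ has the form $(\min G_1,\dots,\min G_q)$ for some linear order on $\Sigma$.*

*Proof.* We use induction on $q$; the case $q=0$ is trivial. Call $b\in\bigcup_iG_i$ *saturated* if its multiplicity in $D$ equals the number of indices $i$ with $b\in G_i$. If a tuple of the required form exists, then the least element of $\bigcup_iG_i$ in its order is saturated.

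Take any saturated $b$. Every tuple of the required form has entry $b$ at exactly the indices with $b\in G_i$. Delete these indices and all copies of $b$ in $D$, and apply the induction hypothesis. □

We will also use the following calculation. For $n=2^\ell$ we have $\sum_{i<\ell}(\ell-i)2^i=2n-\ell-2$. Hence, for $\gamma\ge1$,

$$k\prod_{i=0}^{\ell-1}\Big(\frac{\gamma k}{2^i}\Big)^{2^i}=\frac kn\Big(\frac{4\gamma k}{n}\Big)^{n-1}\le\Big(\frac{4\gamma k}{n}\Big)^{n}. \tag{2}$$

**Lemma 3.** *Let $P_\ell=\prod_{i=0}^{\ell-1}\binom{k+2^i-1}{2^i}$. Then $|\mathcal H_\ell(a)|\le P_\ell$ for every $a$. If $2^\ell\le k$, then $kP_\ell\le(8ek/2^\ell)^{2^\ell}$.*

*Proof.* Consider a word containing $a$. We define multisets of symbols, starting from $R_\ell=\{a\}$. For $j=\ell,\dots,1$, let $D_j$ be the image of $R_j$ under $\pi_j$, with multiplicities, and let $R_{j-1}$ be the multiset sum of $R_j$ and $D_j$. Then $|D_j|=2^{\ell-j}$, so the sequence $D_1,\dots,D_\ell$ has at most $P_\ell$ possible values. Together with $a$, it determines every $R_j$.

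We claim that it also determines $h_j$ on $R_j$, and hence $h_\ell(a)$. This is clear for $j=0$. Suppose that $h_{j-1}$ is known on $R_{j-1}$, and thus on $R_j$ and $D_j$. For each $c\in R_j$, we then know the set $G_c$ of symbols $b$ that maximise $\alpha_j(h_{j-1}(c),h_{j-1}(b))$ within $D_j$. The symbol $\pi_j(c)$ lies in $D_j$ and is the first maximiser in the whole word, so it is the first symbol of $G_c$. Lemma 2, applied with one set for each copy of $c$ in $R_j$, shows that $D_j$ determines $\pi_j$ on $R_j$. This gives $h_j$ on $R_j$.

For the last bound, use $\binom{k+q-1}{q}\le(2ek/q)^q$ for $q\le k$, and Equation 2 with $\gamma=2e$. □

### 3.2 GLOBAL ENCODING

We can now state our main result.

**Theorem 3.1.** *There are a constant $C$ and, for each $\varepsilon>0$, a constant $C_\varepsilon\ge1$ with the following property. Let $T$ be a HAT or a scheme with $k$ symbols and $L$ layers, and let $m=2^L$.*

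*(a) If $m\le k$, then $T$ has an equivalent LTL$^-$ formula of length at most $k^\varepsilon(C_\varepsilon k/m)^m$.*

*(b) For all $k$ and $L$, $T$ has an equivalent LTL$^-$ formula of length at most $B(k,L)^C$.*

By Lemma 1, it is enough to treat schemes. We first build the formula that locates the positions of maximal score. Comparing all pairs of symbols would cost a factor $k^2$, whereas the next lemma costs little more than $k$. At each position, we read a tuple of $t$ formulas as a binary number, with the most significant digit first. For integers $t,r\ge1$, put

$$\Gamma=18\,(9t)^r\,k^{1/r}.$$

**Lemma 4.** *For $b\in\Sigma$ and $j\in[t]$, let $\rho_{b,j}$ be a formula of length at most $u$. Suppose that, in each word, $\rho_{b,j}$ has the same truth value at all positions carrying $b$ and is false elsewhere. Define the* rank *of a position carrying $b$ as the value of $(\rho_{b,1},\dots,\rho_{b,t})$ there. Then some formula $\mathsf{top}$ of length at most $\Gamma ku$ holds, in each word, exactly at the positions of maximal rank.*

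*Proof.* We express the comparison $[\phi\ge\psi]$ of two $t$-tuples by $\eta_1$, where $\eta_{t+1}=\top$ and

$$\eta_j=(\phi_j\wedge\neg\psi_j)\vee\big((\phi_j\vee\neg\psi_j)\wedge\eta_{j+1}\big).$$

If the entries of the two tuples have lengths at most $x$ and $y$, then this formula has length at most $t(2x+2y+6)+1\le6t(x+y)$.

Let $g=\lceil k^{1/r}\rceil$. Take a rooted tree whose leaves are the symbols, all at depth $r$, and whose nodes have at most $g$ children. For a node $v$, let $n_v$ be the number of leaves below $v$, and let $\rho_{v,j}$ be the disjunction of $\rho_{b,j}$ over these leaves. Then $|\rho_{v,j}|\le2n_vu$. The tuple $\rho_v$ gives the rank at positions whose symbol lies below $v$, and gives $0$ elsewhere.

We define tuples $\mu_v$ whose value at every position is the maximum of $\rho_v$ over the word. For a leaf $b$, the formulas $\mu_{b,j}=\mathsf E\rho_{b,j}$ have this property, because all positions carrying $b$ agree. For an inner node, put

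$$\mathsf{top}_v=\bigwedge_{v'\text{ child of }v}[\rho_v\ge\mu_{v'}],\qquad \mu_{v,j}=\mathsf E(\mathsf{top}_v\wedge\rho_{v,j}).$$

The maximum of $\rho_v$ is the largest of the maxima for its children. Thus $\mathsf{top}_v$ holds exactly where $\rho_v$ attains its maximum, and $\mu_v$ is correct. We let $\mathsf{top}$ be $\mathsf{top}_v$ for the root $v$.

Let $y_i=9(9t)^i$. We show that $|\mu_{v,j}|\le y_i\,g\,n_vu$ for nodes at height $i$. For leaves, this follows from $u+8\le9u$. For inner nodes,

$$\begin{aligned}|\mu_{v,j}|&\le\sum_{v'}\big(6t(2n_vu+y_{i-1}\,g\,n_{v'}u)+1\big)+2n_vu+9\\&\le(12t+6ty_{i-1}+12)\,g\,n_vu\;\le\;9ty_{i-1}\,g\,n_vu.\end{aligned}$$

At the root, $\mathsf{top}$ is a subformula of $\mu_{v,1}$. The lemma follows since $g\le2k^{1/r}$. □

Now fix a scheme, let $t=\lceil m\log k\rceil$, and leave $r$ to be chosen later. For $x,y\in\mathcal H_{\ell-1}$, let $\mathrm{rk}_x(y)$ be the number of $y'\in\mathcal H_{\ell-1}$ with $\alpha_\ell(x,y')<\alpha_\ell(x,y)$. This number is below $k^m$, so it has at most $t$ binary digits. Ranks order the reachable histories exactly as the scores do, including ties.

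**Definition 2.** *We define formulas $\chi_\ell(a,J)$ for $a\in\Sigma$ and $J\subseteq\Sigma_\ell$. Let $\chi_0(a,J)$ be $a$ if $a\in J$, and $\neg\top$ otherwise. For $\ell\ge1$ and $x\in\mathcal H_{\ell-1}$, let $\mathsf{top}_x$ be the formula constructed in Lemma 4 from*

$$\rho_{b,j}=\chi_{\ell-1}\big(b,\{y\in\mathcal H_{\ell-1}:\text{digit }j\text{ of }\mathrm{rk}_x(y)\text{ is }1\}\big).$$

*With $J_x=\{y\in\mathcal H_{\ell-1}:(x,y)\in J\}$, put*

$$\mathsf{att}_x(J)=\Diamond^\star\Big(\neg\mathsf{top}_x\ \mathsf U\ \Big(\mathsf{top}_x\wedge\bigvee_{b\in\Sigma}\chi_{\ell-1}(b,J_x)\Big)\Big),$$

$$\chi_\ell(a,J)=\bigvee_{x\in\mathcal H_{\ell-1}(a)}\big(\chi_{\ell-1}(a,\{x\})\wedge\mathsf{att}_x(J)\big). \tag{3}$$

*The global encoding is $\Psi_T=\bigvee_{a\in\Sigma}\chi_L(a,F)$.*

**Lemma 5.** *The formula $\chi_\ell(a,J)$ holds at position $i$ of $w$ iff $w_i=a$ and $h_\ell(i)\in J$. Its length is at most $u_\ell$, where $u_0=2$ and $u_\ell=3\Gamma kP_{\ell-1}u_{\ell-1}$.*

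*Proof.* We use induction on $\ell$; the case $\ell=0$ is immediate. By the induction hypothesis and Lemma 1, the formulas $\rho_{b,j}$ satisfy the assumptions of Lemma 4, and position $i$ has rank $\mathrm{rk}_x(h_{\ell-1}(i))$. Hence $\mathsf{top}_x$ holds exactly at the positions to which history $x$ gives maximal score. The formula $\mathsf{att}_x(J)$ says that the leftmost of these has a history $y$ with $(x,y)\in J$. The disjunct for $x$ in Equation 3 therefore holds at $i$ iff $w_i=a$, $h_{\ell-1}(i)=x$ and $h_\ell(i)\in J$. This proves correctness.

Write $u=u_{\ell-1}$. One disjunct, together with one occurrence of $\vee$, has length at most

$$2\Gamma ku+2ku+u+11\le3\Gamma ku. \tag{4}$$

By Lemma 3, there are at most $P_{\ell-1}$ disjuncts. □

We now have everything needed for the main theorem.

*Proof of Theorem 3.1.* (a) By Lemma 5, $\Psi_T$ is equivalent to $T$. Lemma 3 and Equation 2 with $\gamma=8e$ give

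$$|\Psi_T|\le2ku_L=4(3\Gamma)^L\,k\prod_{\ell=0}^{L-1}(kP_\ell)\le4(3\Gamma)^L\Big(\frac{32ek}{m}\Big)^m.$$

Choose $r=\lceil2L/\varepsilon\rceil$ and put $q=rL=O_\varepsilon(L^2)$. We have $k^{L/r}\le k^{\varepsilon/2}$ and $t\le4m\ln k$. Applying $\ln z\le z$ to $z=k^{\varepsilon/(2q)}$ gives $(\ln k)^q\le(2q/\varepsilon)^qk^{\varepsilon/2}$. Therefore

$$(3\Gamma)^L\le54^L(36m)^q(2q/\varepsilon)^q\,k^\varepsilon\le2^{O_\varepsilon(L^3)}k^\varepsilon\le2^{O_\varepsilon(m)}k^\varepsilon. \tag{5}$$

This proves (a).

(b) Write $B=B(k,L)$, and note that $B\ge k$. We distinguish three cases.

*Case $m\le k$.* Here $B\ge(1+k/m)^m$, so $B\ge2^m$ and $B\ge(k/m)^m$. Part (a) with $\varepsilon=1$ gives length $B^{O(1)}$.

*Case $k<m\le k^2$.* Let $s=\lfloor\log k\rfloor$ and $p=L-s\ge1$. We make a case distinction over the first $p$ layers and apply (a) to the last $s$.

The *pattern* of a word is $(A,\pi_1,\dots,\pi_p)$, where $A$ is the set of symbols occurring in it. The data $A,\pi_1,\dots,\pi_{j-1}$ determine $h_{j-1}$ on $A$. They thus determine, for each $a\in A$, the set $G_{j,a}\subseteq A$ of symbols to which $a$ gives maximal score in layer $j$. By Lemma 2, $\pi_j$ is then determined by its multiset of values, for which there are at most $\binom{2|A|-1}{|A|}\le4^k$ choices. So there are at most $2^k4^{kp}$ patterns.

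For a given pattern, let $\delta$ be the conjunction of the following formulas, with duplicates removed:

- $\top\,\mathsf U\,a$ for $a\in A$, and $\neg(\top\,\mathsf U\,a)$ for $a\notin A$;
- $\neg b\,\mathsf U\,\pi_j(a)$ for $j\in[p]$, $a\in A$ and $b\in G_{j,a}$.

Then $|\delta|=O(k^2)$. The second group says that $\pi_j(a)$ is the first symbol of $G_{j,a}$. By induction on $j$, a word satisfies $\delta$ iff it has the given pattern.

For the same pattern, let $\iota_0(a)=h_p(a)$ for $a\in A$, and choose $\iota_0(a)\in\Sigma_p$ arbitrarily for $a\notin A$. Let $\iota_j(x,y)=(\iota_{j-1}(x),\iota_{j-1}(y))$. Consider the $s$-layer scheme over $\Sigma$ with scores $\alpha_{p+j}(\iota_{j-1}(x),\iota_{j-1}(y))$ and accepting set $\iota_s^{-1}(F)$. On words with this pattern, $\iota_j$ maps its histories to those of $T$ in layer $p+j$, so it agrees with $T$. Since $k/2<2^s\le k$, part (a) gives it an equivalent formula $\psi$ of length at most $k(2C_1)^k$.

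The disjunction of $\delta\wedge\psi$ over all patterns is equivalent to $T$ and has length $2^{O(kp)}$. This is $B^{O(1)}$, since $2^p<2m/k\le(1+m/k)^2$ and $B\ge(1+m/k)^k$.

*Case $m>k^2$.* There are at most $(k+1)^k\le B$ reducts. The words with reduct $a_1\cdots a_n$ are defined by

$$\bigwedge_{i<n}(\neg a_{i+1}\,\mathsf U\,a_i)\ \wedge\ (\top\,\mathsf U\,a_n)\ \wedge\bigwedge_{b\notin\{a_1,\dots,a_n\}}\neg(\top\,\mathsf U\,b),$$

which has length $O(k)$. By Lemma 1, the disjunction over all accepted reducts is equivalent to $T$. □

The construction is effective whenever scores can be compared and membership in $F$ can be tested, since reachable histories and patterns can be found from the finitely many reducts. As the theorem holds for schemes, it also covers HATs extended with arbitrary position-wise maps, such as feed-forward blocks or normalisation.

### 3.3 SUFFICIENT REASON

Anonymous (2026) associates with each input $w$ a formula $\Phi_T^w$. As the proof of Theorem 3.2 of that work shows, a word satisfies $\Phi_T^w$ iff it produces the same history $h_L(1)$ as $w$. All such words are classified like $w$. We obtain a shorter formula with the same meaning.

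**Theorem 3.2.** *For each $\varepsilon>0$ there is a constant $C'_\varepsilon$ such that, whenever $m\le k$, every $\Phi_T^w$ is satisfied by the same words as some formula of length at most $k^\varepsilon(C'_\varepsilon k/m)^{m/2}$.*

*Proof.* Let $a=w_1$, and let $(x,y)$ be the history $h_L(1)$ on $w$. Take the disjunct for $x$ in $\chi_L(a,\{(x,y)\})$. By the proof of Lemma 5, it is satisfied by exactly the words with $h_L(1)=(x,y)$. By Equation 4, Lemma 3 and Equation 2, its length is at most

$$3\Gamma ku_{L-1}\le2(3\Gamma)^L(64ek/m)^{m/2}.$$

Equation 5 completes the proof. □

### 3.4 RELU ACTIVATION

The preceding bounds do not depend on the dimension. For ReLU HATs of moderate dimension, the doubly exponential dependence on $L$ can be removed, even with weights of unbounded precision.

We use two standard facts. First, a polynomial-time algorithm can be converted in polynomial time into a Boolean circuit for any given input length (Arora & Barak, 2009, Chapter 6). Second, every linear inequality with real coefficients in $n$ Boolean variables has a Boolean formula of length $n^{O(1)}$. Indeed, the coefficients can be replaced by integers with $O(n\log n)$ bits (Muroga et al., 1961), and iterated addition and comparison have fan-in-two circuits of logarithmic depth (Vollmer, 1999). Treating products of weights as new coefficients, as we do in part (b), is an idea of Maass (1997).

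**Theorem 3.3.** *Let $T$ be a ReLU HAT.*

*(a) If its weights and threshold are rational, an equivalent formula with shared subformulas can be computed in time polynomial in the binary description of $T$.*

*(b) For arbitrary real weights, $T$ has an equivalent formula of size $M^{O(1)}$ and length $M^{O(L)}$, where $M=k(d+1)^L$.*

*Both formulas are Boolean combinations of formulas $\neg a\,\mathsf U\,b$ with $a,b\in\Sigma$.*

*Proof.* All formulas in this proof are evaluated at position 1. The truth values of the $k^2$ formulas $\neg a\,\mathsf U\,b$ determine the reduct. In particular, $o_b=\neg b\,\mathsf U\,b$ says that $b$ occurs.

(a) Given $T$ and these truth values, we can recover the reduct, which has at most $k$ positions, and run $T$ on it. If $D$ is a common denominator of the weights, then $D^{2\ell+1}$ is a common denominator for $\mathbf X_\ell$. Each layer multiplies the largest absolute value by at most $1+dd'\omega^2$, where $\omega$ bounds the absolute values of the weights. All numbers thus have polynomially many bits, and the algorithm takes polynomial time. Convert it into a circuit, fix the inputs that describe $T$, and substitute the $k^2$ formulas for the other inputs.

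(b) Write $\mathbf X_\ell(a)$ for the feature vector of an occurring symbol $a$. We construct real numbers $c^\ell_{j,q}$, independent of $a$ and of the word, and formulas $\zeta^\ell_{a,j,q}$ such that, in every word containing $a$,

$$\mathbf X_\ell(a)[j]=\sum_{q=1}^{k(d+1)^\ell}c^\ell_{j,q}\,\zeta^\ell_{a,j,q}. \tag{6}$$

Here formulas are read as $0$ or $1$. For $\ell=0$, the coefficients are the entries of the encoding matrix, and the formulas are truth constants selecting row $a$.

Suppose that Equation 6 holds for $\ell-1$. For occurring symbols, the condition $(\mathbf X_{\ell-1}(b)\mathbf W^\ell)[j]>0$ is a linear inequality in at most $dM$ of the formulas $\zeta^{\ell-1}$. The condition that $a$ scores $b$ strictly above $b'$ is a linear inequality in at most $2d^2M^2$ conjunctions of two such formulas. Let $\mathsf{pos}_{b,j}$ and $\mathsf{gt}_{a,b,b'}$ be Boolean formulas for these conditions, of length $M^{O(1)}$ in the $\zeta^{\ell-1}$. Then $\pi_\ell(a)=b$ is expressed by

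$$\nu_{a,b}=o_b\wedge\bigwedge_{b'\ne b}\Big(\neg o_{b'}\vee\mathsf{gt}_{a,b,b'}\vee\big(\neg\mathsf{gt}_{a,b',b}\wedge(\neg b'\,\mathsf U\,b)\big)\Big).$$

By Equation 1,

$$\mathbf X_\ell(a)[j]=\mathbf X_{\ell-1}(a)[j]+\sum_{i\in[d]}\sum_q c^{\ell-1}_{i,q}\,\mathbf W^\ell[i,j]\cdot\bigvee_{b}\big(\nu_{a,b}\wedge\mathsf{pos}_{b,j}\wedge\zeta^{\ell-1}_{b,i,q}\big).$$

This has the form of Equation 6.

Finally, $T$ accepts iff some $a$ satisfies $\bigwedge_b(\neg b\,\mathsf U\,a)$ and the $d$ linear inequalities $\mathbf X_L(a)[j]>\theta$. Each of the $L+1\le M$ stages introduces $M^{O(1)}$ formulas, each of length $M^{O(1)}$ in those of the preceding stage. Both bounds follow. □

## 4 OPTIMALITY

We now show that Theorem 3.1 cannot be substantially improved, and then use it to determine the depth at which HATs stop gaining expressive power.

### 4.1 LOWER BOUNDS

**Theorem 4.1.** *There is a constant $c>0$ such that the following hold for all $k\ge2$ and $L\ge1$.*

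*(a) If $m\le k$, then for some $L$-layer ReLU HAT every equivalent LTL$^-$ formula has size at least $(k/(8m))^m/\log k$.*

*(b) For some $L$-layer ReLU HAT, every equivalent LTL$^-$ formula has size at least $B(k,L)^c$.*

A class of HATs *shatters* a set of words if every classification of these words is realised by some member of the class. We use the counting argument of Riordan & Shannon (1942) in the following form.

**Lemma 6.** *If a class of HATs shatters $N\ge1$ words, then some member has no equivalent formula of size below $N/(4\log(kN))$.*

*Proof.* Choose $2^N$ members realising all classifications, and let $z$ be the largest of their minimum formula sizes. We may assume $z\le N$. A formula of size at most $z$ is described by a list of $z$ entries, each a symbol, $\top$, or an operator applied to earlier entries. Hence $2^N\le(k+1+6z^2)^z\le(kN)^{4z}$. □

To construct HATs, we take $d'=d$. A layer may then use any bilinear score and any matrix $\mathbf W^\ell$. Our ReLU HATs keep a one-hot encoding of the input symbol. Its coordinates sum to $1$, so the argument of $\sigma$ may be any affine function of the attended vector. A ReLU layer with $\mathbf W^\ell=0$ changes nothing, so layers can always be added.

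**Lemma 7.** *Let $\alpha_1,\dots,\alpha_p$ be score functions as in Definition 1, let $Y$ be a finite set, and let $f:\Sigma_p\to\{-1,0\}^Y$. There is a ReLU HAT with $2p+1$ layers whose last feature vector at each position $i$ consists of a one-hot encoding of $w_i$, the vector $f(h_p(i))$, and further non-negative coordinates. If $p=0$, the encoding matrix alone suffices.*

*Proof.* The case $p=0$ is immediate. Otherwise, use blocks of coordinates $Z_j$ and $Z'_j$ indexed by $\Sigma_j$, and an output block indexed by $Y$. Initially, $Z_0$ encodes the symbol, the output coordinates are $-1$, and all other coordinates are $0$.

Call a layer *local* if its score is the inner product of the $Z_0$ blocks. In such a layer, each position attends to a position with the same symbol, and hence with the same feature vector.

Suppose that $Z_{j-1}$ is the one-hot encoding of $h_{j-1}$. Then $\alpha_j$ is a bilinear form on this block. Layer $2j-1$ uses this score and copies the attended block $Z_{j-1}$ into $Z'_{j-1}$. Layer $2j$ is local and writes $\sigma(Z_{j-1}[x]+Z'_{j-1}[y]-1)$ into $Z_j[(x,y)]$. Now $Z_j$ is the one-hot encoding of $h_j$. A last local layer adds $f(h_p)+\mathbf 1$, which is a non-negative linear function of $Z_p$, to the output block. □

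The next lemma uses two sources of information: which symbols occur, and in what order.

**Lemma 8.** *Let $s\ge1$, $0\le p\le s$ and $\kappa\ge1$ be integers, and let $n=2^s$ satisfy $\kappa n\le k$. Suppose that $L\ge s$ if $p=0$, and that $L\ge s+2p+1$ otherwise. Then $L$-layer ReLU HATs shatter a set of $\kappa^n2^{np/2}$ words.*

*Proof.* Name $\kappa n$ of the symbols $(\tau,v)$, with *type* $\tau\in\{0,1\}^s$ and *value* $v\in[\kappa]$. We consider only words of length $n$ that contain one symbol of each type.

*Reading the order.* We give each history a *label* in $\{0,1\}^s$. The label of a symbol is its type, and is arbitrary for unused symbols. For $j\in[p]$, the label of $(x,y)\in\Sigma_j$ is that of $x$, with bit $j$ set to $0$ if $x=y$ and to $1$ otherwise. Let $\alpha_j(x,y)$ be $1$ if the labels of $x$ and $y$ agree outside bit $j$, and $0$ otherwise.

On our words, distinct positions have distinct histories, and initially each label occurs once. Layer $j$ pairs the positions whose labels differ only in bit $j$. Both members of a pair attend to the left one. The left member thus receives bit $0$ and the right member bit $1$, so each label still occurs once.

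Every sequence of outcomes of these $np/2$ comparisons is possible. To see this, go through the layers, choose freely which member of each pair receives $0$, and then arrange the positions in lexicographic order of their final labels. Two positions paired in layer $j$ have final labels that agree before bit $j$ and differ at bit $j$. They therefore appear in the chosen order.

The final labels of all types determine these choices, since only layer $j$ changes bit $j$. Choosing the values freely as well, we obtain $\kappa^n2^{np/2}$ words with distinct *signatures* $(x_\tau)_\tau$, where $x_\tau$ is the layer-$p$ history of the position of type $\tau$.

*Classifying the signatures.* Let $Y$ be the set of signatures to be rejected. Apply Lemma 7 so that, for each $y\in Y$, the position of type $\tau$ holds a coordinate $z_y$ that is $-1$ if $x_\tau=y_\tau$ and $0$ otherwise. This is a function of the history, because a history determines its own symbol.

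Add $s$ further layers. In the $j$-th, each position attends to the position whose type differs from its own exactly in bit $j$. This score is bilinear in the one-hot encodings. The position adds the attended value $\sigma(z_y+1)=z_y+1$ to its own $z_y$. By induction, $z_y+1$ then counts the mismatches with $y$ among the types that agree with its own after bit $j$.

After $s$ such layers, $z_y=-1$ if the word has signature $y$, and $z_y\ge0$ otherwise. All other coordinates are non-negative. With $\theta=-1/2$, exactly the signatures in $Y$ are rejected. □

*Proof of Theorem 4.1.* (a) Apply Lemma 8 with $s=L$, $p=0$ and $\kappa=\lfloor k/m\rfloor$. It gives $N=\kappa^m$ words, where $(k/(2m))^m\le N\le k^m$. Lemma 6 yields size at least $(k/(2m))^m/(4(m+1)\log k)$, and $4(m+1)\le4^m$.

(b) Write $B=B(k,L)$. For $k\ge4$, we show that some set of $N\ge B^{1/20}$ words is shattered. Let $s=\lfloor\log k\rfloor-1$, so that $2^{s+1}\le k<2^{s+2}$.

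If $L\le s$, use the set from (a). Here $\kappa\ge2$, and

$$B\le(2ek/m)^m\le(4e\kappa)^m\le\kappa^{5m}=N^5.$$

If $L>s$, apply Lemma 8 with $\kappa=2$ and $p=\min(s,\lfloor(L-s-1)/2\rfloor)$. Then $\log N=2^s(1+p/2)\ge k(p+2)/8$. On the other hand,

$$\min(m,k^2)/k\le\min(2^{L-s-1},2^{s+2})\le2^{2p+2}.$$

Hence $B\le(e(1+2^{2p+2}))^k\le2^{k(2p+5)}\le N^{20}$.

Since $k\le B\le N^{20}$, Lemma 6 gives size at least $N/(84\log N)$. This is at least $\sqrt N\ge B^{1/40}$ once $k$ exceeds an absolute constant. For the remaining $k$, the number $B$ is bounded independently of $L$, and a HAT that rejects every word requires size at least $2$. Decreasing $c$ covers these cases. □

These ReLU HATs have large dimension. With other activations, constant dimension already forces doubly exponential size. In particular, Theorem 3.3(b) does not extend to arbitrary continuous $\sigma$.

**Proposition 1.** *Let $L\ge2$ and $n=2^{L-1}\le k$. For some $L$-layer HAT with $d=5$ and a continuous piecewise linear activation, every equivalent formula has size at least $(k/(8n))^n/\log k$.*

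*Proof.* Let $\kappa=\lfloor k/n\rfloor$. For $0\le\tau<n$ and $0\le v<\kappa$, encode a symbol $(\tau,v)$ by $(1,\tau,\tau^2,v\kappa^\tau,-1)$. Give the unused symbols other distinct encodings. Consider the $\kappa^n$ words $(0,v_0)\cdots(n-1,v_{n-1})$, and let $\sigma$ be the identity on $[0,\infty)$.

In layer $j<L$, type $\tau$ gives type $\tau'$ the bilinear score $(2\tau+2^j)\tau'-\tau'^2$. It thus attends to type $\tau+2^{j-1}$ if this type exists. It adds the attended fourth coordinate to its own. By induction, each type $\tau\le n-2^j$ then holds the sum of the original fourth coordinates of types $\tau,\dots,\tau+2^j-1$. After $L-1$ layers, the first position holds $z=\sum_\tau v_\tau\kappa^\tau$, which identifies the word.

In the last layer, all scores are $0$, so the first position attends to itself. It adds $\sigma(-1-z)$ to its fifth coordinate. We may choose the values of $\sigma$ at $-1,\dots,-\kappa^n$ freely in $\{0,1\}$ and extend them piecewise linearly. With $\theta=-1/2$, this shatters the $\kappa^n$ words. The bound follows as in Theorem 4.1(a). □

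### 4.2 EXPRESSIVE POWER AND DEPTH

By Lemma 1, a HAT sees only the reduct of its input. We finish by showing that this is its only limitation once the depth is a sufficiently large multiple of $\log k$. We use the theorem of Ajtai et al. (1983): for every $n$, there is a sorting network on $n$ wires with $O(\log n)$ levels of disjoint comparators.

**Theorem 4.2.** *A language is accepted by a HAT iff membership depends only on the reduct. Every such language is accepted by a ReLU HAT with $O(\log k)$ layers. For some constant $c'>0$ and all large $k$, one of these languages requires at least $(1+c')\log k$ layers, for any activation and dimension.*

*Proof.* Necessity is Lemma 1. For sufficiency, we give score functions for $p=O(\log k)$ layers such that $h_p(1)$ determines the reduct. Lemma 7, with one output coordinate and $\theta=-1/2$, then gives the HAT.

We describe a protocol in which each occurring symbol holds a state. Scores depend on two states, and a new state depends on the old state and the attended state. States are thus functions of histories, so the protocol defines score functions.

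Suppose that each occurring symbol holds an item. All items can be shared in $s=\lceil\log k\rceil$ layers, as follows. Give the symbols distinct names in $\{0,1\}^s$. Each symbol starts with a list containing its own name and item. In layer $j$, it gives score $1$ to the symbols whose names differ from its own at bit $j$ and agree after bit $j$, and score $0$ to the others. If the attended symbol has score $1$, it adds that symbol's list to its own. By induction, it then holds the items of all occurring symbols whose names agree with its own after bit $j$.

Use this procedure once, so that every symbol learns the set $A$ of occurring symbols. Place these symbols, in the order of their names, on the wires of a sorting network with $|A|$ wires. To simulate a level, each symbol in a comparator gives score $1$ to the two symbols in that comparator and $0$ to all others. It learns which of the two occurs first and updates its wire. Symbols without a comparator keep their state. After $O(\log k)$ layers, each symbol knows its place in the reduct. Sharing these places reveals the reduct.

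For the lower bound, the first part shows that HATs shatter the $k!$ permutations of $\Sigma$. By Lemma 6, for large $k$, one of their languages requires formulas of size at least $k^{k/2}$. If an $L$-layer HAT accepts it, Theorem 3.1(b) gives

$$k^{k/2}\le B(k,L)^C\le\big(e(1+2^L/k)\big)^{Ck}.$$

Hence $2^L\ge k\,(k^{1/(2C)}/e-1)$, which proves the claim. □

## 5 CONCLUSION

We determined the worst-case length of exact LTL$^-$ encodings of leftmost HATs without masking or positional encoding. It is $B(k,L)^{\Theta(1)}$ for all alphabet sizes and depths, and $B(k,L)^{1+o(1)}$ when $2^L=o(k)$. We also obtained shorter sufficient reasons, smaller encodings for ReLU, and the order of the depth at which HATs reach their full expressive power.

Our bounds are asymptotic: we have neither optimised the constants nor implemented the encodings. The lower bounds come from counting, so they do not single out an explicit hard model. It remains open to find the exact exponent of $B(k,L)$ when $2^L$ is comparable to $k$ or moderately larger, and to decide whether length $k^{2^L+o(1)}$ can also be achieved with masking.
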